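# A short proof of the convergence estimates in probability for discrete least squares with noisy evaluations at random points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the estimates in probability obtained by Migliorati, Nobile and Tempone for discrete least squares with noisy evaluations at random points. It covers their three noise models, under a weaker sampling condition and with constants that are never larger. Earlier proofs import the matrix Chernoff bound, which rests on the Golden–Thompson inequality or on Lieb's concavity theorem. We replace these results by an entrywise comparison of two nonnegative matrices. The only outside tools are the spectral theorem, Markov's inequality and Hoeffding's lemma for a two-valued random variable.

**Keywords:** discrete least squares, noisy evaluations, error analysis, large deviations, nonnegative matrices.

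**MSC:** 41A10, 41A25, 60E15, 62G08.

## 1 Introduction

Discrete least squares approximates a function in an $n$-dimensional linear space from its values at $m$ random points. When the values are noisy, the error has three sources: the distance from the function to the space, the conditional mean of the noise (the *offset*), and the *fluctuations* around that mean. The main result of Migliorati, Nobile and Tempone [10, Theorems 2–4] bounds these contributions at a prescribed confidence level, for three noise models and without truncating the estimator.

The main difficulty is to bound the random Gramian matrix from below. Following [5], the proof in [10] takes this step from the matrix Chernoff bound. So do the later treatments [1, 3, 6], of which [3] also uses the Bernstein and Hanson–Wright inequalities. The matrix Chernoff bound is in turn derived from the Golden–Thompson inequality [2] or from Lieb's concavity theorem [12]. The moment method of [13] avoids both, but it does not provide the Chernoff exponent required by the sampling condition of [10].

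The purpose of this note is to give a simpler proof that includes this step. There are three simplifications.

- Each evaluation changes the Gramian by a matrix of rank one. For such a change no general trace inequality is needed. It is enough that the exponential series is monotone on matrices with nonnegative entries (Lemma 1).
- We estimate the least-squares operator as a whole, whereas [10] estimates its two factors separately. The largest eigenvalue of the Gramian then plays no role, and the offset needs no variance computation.
- The three estimates follow from one identity, with fixed shares of the failure probability. There is no weighted union bound over the basis, and there are no auxiliary thresholds to solve for.

Several ingredients are borrowed. The error splitting and the variance of the residual come from [5]. The projection bound for the offset appears in [6], and the Frobenius norm of the least-squares operator is used in [3]. The statement of Lemma 2 is a case of [12, Theorem 1.1], and iterating on the trace of an exponential is the method of [2]. The basis chosen in Lemma 1 is a known device from the rank-one case of the Bessis–Moussa–Villani conjecture, see [8]. Lemma 3 adapts the hyperbolic cosine argument of Pinelis [11] to vectors that need not be centered. To our knowledge, the derivation of Lemma 2 from Lemma 1 is new, as is Lemma 4, which closes a gap in [10].

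Section 2 fixes the notation and recalls the estimates of [10]. Section 3 proves them, and Section 4 specializes them to polynomial spaces. The four lemmas are proven in Section 5, and Section 6 concludes.

## 2 Least squares with noisy evaluations at random points

Let $\mu$ be a probability measure on $\Gamma\subseteq\mathbb R^d$, let $\|\cdot\|$ be the norm of $L^2_\mu$, and let $u\in L^2_\mu$. We observe
$$z_j=u(y_j)+\eta_j,\qquad j=1,\dots,m,$$
where the pairs $(y_j,\eta_j)$ are independent copies of a pair $(y,\eta)$ with $y\sim\mu$. The offset is $\overline\eta(y):=\mathbb E(\eta|y)$ and the fluctuation is $\widetilde\eta:=\eta-\overline\eta(y)$. Given $\mathbf y:=(y_1,\dots,y_m)$, the fluctuations $\widetilde\eta_j$ are independent and centered. Let $\sigma^2$, $\widetilde\eta_{\max}$ and $\overline\eta_{\max}$ be the essential suprema of $\mathbb E(\widetilde\eta^2|y)$, $|\widetilde\eta|$ and $|\overline\eta|$. The noise models are:

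- **(A) unbounded noise:** $\|\overline\eta\|$ and $\sigma$ are finite;
- **(B) bounded fluctuations:** $\|\overline\eta\|$ and $\widetilde\eta_{\max}$ are finite;
- **(C) bounded noise:** $\overline\eta_{\max}$ and $\widetilde\eta_{\max}$ are finite.

Let $V_n$ be a space of bounded functions with orthonormal basis $\psi=(\psi_1,\dots,\psi_n)^\top$. We identify its elements with their coefficient vectors, so that $\|\cdot\|$ becomes the Euclidean norm $|\cdot|$. Since $\mathbb E\,\psi(y)\psi(y)^\top=\mathbf I$, we have
$$K:=\sup_{y\in\Gamma}|\psi(y)|^2\ge n.$$
Let $\Pi_n$ be the orthogonal projection onto $V_n$, and set
$$g:=u-\Pi_nu,\qquad e_n(u):=\|g\|,\qquad e_n^\infty(u):=\inf_{v\in V_n}\|u-v\|_{L^\infty}.$$
The estimator $w$ is any minimizer of $\sum_j|z_j-v(y_j)|^2$ over $v\in V_n$. Throughout, $\delta\in(0,1)$ is arbitrary and
$$\beta:=1-\delta,\qquad \zeta:=\delta+\beta\ln\beta=\sum_{k\ge2}\frac{\delta^k}{k(k-1)}\in(0,1).$$

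### 2.1 Algebraic form of the error

Define the Gramian and the stability event by
$$\mathbf G:=\frac1m\sum_{j=1}^m\psi(y_j)\psi(y_j)^\top,\qquad \Omega_+:=\{\lambda_{\min}(\mathbf G)\ge\beta\}.$$
We write $\mathbb E_+$ for the integral over $\Omega_+$, and $\Pr_+(E):=\Pr(E\cap\Omega_+)$.

For data $f\in\mathbb R^m$ let $\|f\|_m^2:=m^{-1}\sum_jf_j^2$. A function is regarded as data through its values at the points $y_j$. On $\Omega_+$, the normal equations give the least-squares fit of $f$ as
$$Pf=\sum_{j=1}^mf_ja_j,\qquad a_j:=m^{-1}\mathbf G^{-1}\psi(y_j).$$
The operator $P$ is the orthogonal projection onto $V_n$ for $\|\cdot\|_m$. Hence, on $\Omega_+$,
$$\beta\|Pf\|^2\le\|Pf\|_m^2\le\|f\|_m^2,\qquad\quad \sum_{j=1}^m|a_j|^2=\frac{\operatorname{tr}\mathbf G^{-1}}m\le\frac n{\beta m}.\tag{1}$$
Since $g$ is orthogonal to $V_n$ and $P$ fixes $V_n$,
$$\|u-w\|^2=e_n(u)^2+\|w-\Pi_nu\|^2,\qquad w-\Pi_nu=Pg+P\overline\eta+P\widetilde\eta.\tag{2}$$

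### 2.2 The estimates of Migliorati, Nobile and Tempone

Let $\alpha\in(0,1)$. Put $L:=\ln(4m/\alpha)$ for models (A) and (C), and $L:=\ln(6m/\alpha)$ for model (B). Theorems 2, 3 and 4 of [10] state that, if
$$m\ge KL/\zeta,\tag{3}$$
then with probability greater than $1-\alpha$ the error $\|u-w\|^2$ is at most, respectively,
$$\Big(1+\frac{4\zeta}{\alpha\beta^2L}\Big)e_n(u)^2+\frac4{\alpha\beta^2}\Big(\Big(1+\frac\zeta L\Big)\|\overline\eta\|^2+\frac{\sigma^2n}m\Big),\tag{4A}$$
$$\Big(1+\frac{4\zeta}{\alpha\beta^2L}\Big)e_n(u)^2+\frac8{\alpha\beta^2}\Big(1+\frac\zeta L\Big)\|\overline\eta\|^2+\frac{8(1+\delta)}{\beta^2}\,\widetilde\eta_{\max}^2\frac{nL}m,\tag{4B}$$
$$e_n(u)^2+\frac2\beta e_n^\infty(u)^2+\frac{4(1+\delta)}{\beta^2}\,\overline\eta_{\max}^2+\frac{8(1+\delta)}{\beta^2}\,\widetilde\eta_{\max}^2\frac{nL}m.\tag{4C}$$
The last denominator in (4C) is misprinted as $(1-\delta)^{-2}$ in [10, (41)]. The intended value is the one above, as [10, (42)] shows.

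Two steps of the original argument need repair, and we use neither of them.

First, [10, (20)] bounds both tails of $\mathbf G$ with the exponent $\zeta$. For the upper tail, the Chernoff bound gives only the smaller exponent $(1+\delta)\ln(1+\delta)-\delta$, as in the revised version of [5].

Second, the proof of [10, (62)] produces $\|u-\Pi_nu\|_{L^\infty}$ where (4C) has $e_n^\infty(u)$. No condition on $\mathbf G$ alone can justify this replacement. Indeed, let $V_n$ be the constants, and let $u=-1$ on a set of small measure and $u=1$ elsewhere. If all points fall in that set, then $\mathbf G=\mathbf I$ and the noiseless squared error is close to $4$, while (4C) is close to $2/\beta$. Lemma 4 supplies the missing probabilistic step.

## 3 Convergence estimates

### 3.1 Estimates in expectation

**Theorem 1.** *For the noise model (A),*
$$\mathbb E_+\|Pg\|^2\le\frac K{\beta^2m}e_n(u)^2,\qquad \mathbb E_+\|P\overline\eta\|^2\le\frac{\|\overline\eta\|^2}\beta,\tag{5}$$
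$$\mathbb E_+\|w-\Pi_nu\|^2\le R:=\frac{2K}{\beta^2m}e_n(u)^2+\frac1\beta\Big(2\|\overline\eta\|^2+\frac{\sigma^2n}m\Big).\tag{6}$$

*Proof.* The vectors $g(y_j)\psi(y_j)$ are independent and centered, with second moment at most $Ke_n(u)^2$. Their average is $\mathbf GPg$, which gives the first bound in (5). The second follows from (1). Given $\mathbf y$, the vector $P\widetilde\eta=\sum_j\widetilde\eta_ja_j$ is a sum of independent centered terms. So, on $\Omega_+$,
$$\mathbb E\big(\|w-\Pi_nu\|^2\,\big|\,\mathbf y\big)\le\|Pg+P\overline\eta\|^2+\sigma^2\sum_j|a_j|^2,$$
and (6) follows from (1) and (5). □

### 3.2 Estimates in probability

The following theorem is the main result.

**Theorem 2.** *Let $\alpha\in(0,1)$ and suppose that*
$$m>\frac K\zeta\ln\frac{4n}\alpha.\tag{7}$$
*For the noise models (A), (B) and (C), with probability greater than $1-\alpha$ the error $\|u-w\|^2$ is at most, respectively,*
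$$\Big(1+\frac{4K}{\alpha\beta^2m}\Big)e_n(u)^2+\frac2{\alpha\beta}\Big(2\|\overline\eta\|^2+\frac{\sigma^2n}m\Big),\tag{8A}$$
$$\Big(1+\frac{4K}{\alpha\beta^2m}\Big)e_n(u)^2+\frac8{\alpha\beta}\|\overline\eta\|^2+\frac8\beta\,\widetilde\eta_{\max}^2\frac nm\ln\frac8\alpha,\tag{8B}$$
$$e_n(u)^2+\frac2\beta e_n^\infty(u)^2+\frac4{\beta^2}\,\overline\eta_{\max}^2+\frac8{\beta^2}\,\widetilde\eta_{\max}^2\frac nm\ln\frac8\alpha.\tag{8C}$$
*In particular, the estimates (4A)–(4C) hold under condition (3).*

*Proof.* By Lemma 2 and (7), $\Pr(\Omega_+^c)<\alpha/4$. In view of (2), it remains to bound $\|w-\Pi_nu\|^2$ on $\Omega_+$, outside an event of probability at most $3\alpha/4$.

*Model (A).* By (6) and Markov's inequality, $\Pr_+(\|w-\Pi_nu\|^2>2R/\alpha)\le\alpha/2$. This gives (8A).

For the other two models, condition on $\mathbf y$ and apply Lemma 3 to the vectors $\widetilde\eta_ja_j$. By (1),
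$$\Pr\nolimits_+\Big(\|P\widetilde\eta\|^2>\frac2\beta\,\widetilde\eta_{\max}^2\frac nm\ln\frac8\alpha\Big)\le\frac\alpha4.\tag{9}$$

*Model (B).* Convexity of the squared norm, with weights $\frac12,\frac14,\frac14$, gives
$$\|w-\Pi_nu\|^2\le Z+4\|P\widetilde\eta\|^2,\qquad Z:=2\|Pg\|^2+4\|P\overline\eta\|^2.$$
By Markov's inequality, $\Pr_+(Z>2\,\mathbb E_+Z/\alpha)\le\alpha/2$. Together with (5) and (9), this gives (8B).

*Model (C).* The weights $\frac{1+\delta}2,\frac\beta4,\frac\beta4$ give
$$\|w-\Pi_nu\|^2\le\frac2{1+\delta}\|Pg\|^2+\frac4\beta\|P\overline\eta\|^2+\frac4\beta\|P\widetilde\eta\|^2.$$
Lemma 4 bounds the first term by $2e_n^\infty(u)^2/\beta$, outside an event of probability at most $2e^{-\zeta m/K}\le\alpha/2$. Bounding the second term by (1) and the third by (9) gives (8C).

Finally, assume (3). Since $\zeta<1<L$, we have $m>K\ge n$. Thus (7) holds and $m\ge2$, so that $\ln(8/\alpha)\le L$. As $K/m\le\zeta/L$ and $\beta<1$, each term of (8A)–(8C) is at most the corresponding term of (4A)–(4C). □

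**Remark 1.** Theorem 1 of [10] also follows. Suppose that $|u|\le\tau$, and let $\widetilde w$ be $w$ truncated to $[-\tau,\tau]$. Then $|u-\widetilde w|\le\min\{|u-w|,2\tau\}$, so (2), (6) and Lemma 2 give
$$\mathbb E\|u-\widetilde w\|^2\le e_n(u)^2+R+4\tau^2ne^{-\zeta m/K}.$$
If $m\ge2$ and $K/m\le\zeta/((1+r)\ln m)$ for some $r>0$, then $n\le2m$ and the last term is at most $8\tau^2m^{-r}$. This implies [10, (32)].

**Remark 2.** So does Theorem 9 of [10]. For any $\mathbf y$ with $\operatorname{tr}\mathbf G\le(1+\delta)n$, Lemma 3 with $t=r\ln m$ gives
$$\Pr\Big(\Big|\frac1m\sum_j\widetilde\eta_j\psi(y_j)\Big|^2>2r(1+\delta)\,\widetilde\eta_{\max}^2\frac{n\ln m}m\;\Big|\;\mathbf y\Big)\le2m^{-r}.$$
Averaging over those $\mathbf y$ for which the spectrum of $\mathbf G$ lies in $[1-\delta,1+\delta]$ yields [10, (71)], with $r$ in place of $1+r$.

## 4 The case of polynomial spaces

Let $\Gamma=[-1,1]^d$, and let $\mu$ have density proportional to $\prod_{i=1}^d(1-x_i)^{\theta_1}(1+x_i)^{\theta_2}$. Let $V_n$ be spanned by the monomials with exponents in a downward closed set $\Lambda\subset\mathbb N_0^d$ of cardinality $n$. It is proven in [4, 9] that $K\le n^\gamma$, where $\gamma=2\max\{\theta_1,\theta_2\}+2$ if $\theta_1,\theta_2\in\mathbb N_0$, and $\gamma=\ln3/\ln2$ if $\theta_1=\theta_2=-1/2$. Theorem 2 therefore has the following consequence.

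**Corollary 1.** *In these cases, and in any dimension $d$, the estimates (8A)–(8C) hold whenever $m>\zeta^{-1}n^\gamma\ln(4n/\alpha)$.*

## 5 Intermediate results

### 5.1 The smallest eigenvalue of the Gramian

The first lemma takes the place of the trace inequalities.

**Lemma 1.** *For any real symmetric matrix $\mathbf A$, any vector $v$ with $|v|\le1$ and any $t\ge0$,*
$$v^\top e^{\mathbf A-tvv^\top}v\ge e^{-t}\,v^\top e^{\mathbf A}v.$$

*Proof.* Assume $v\ne0$. Complete $v/|v|$ to an orthonormal basis with eigenvectors of the compression of $\mathbf A$ to $v^\perp$, choosing their signs so that $\mathbf A_{1k}\ge0$ for $k\ge2$. In this basis all off-diagonal entries of $\mathbf A$ are nonnegative, and $vv^\top=\operatorname{diag}(|v|^2,0,\dots,0)$. Hence, for $c$ large enough,
$$c\mathbf I+\mathbf A-tvv^\top\ \ge\ c\mathbf I+\mathbf A-t\mathbf I\ \ge\ 0\qquad\text{entry by entry.}$$
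These inequalities pass to all powers, and so to the exponentials. Compare the $(1,1)$ entries and multiply by $e^{-c}|v|^2$. □

**Lemma 2.** *It holds that $\Pr(\Omega_+^c)\le ne^{-\zeta m/K}$.*

*Proof.* Let $\theta:=-\ln\beta$, so that $\int_0^\theta e^{-t}dt=\delta$. Differentiating the exponential series under the trace gives $\frac d{dt}\operatorname{tr}e^{\mathbf A-tvv^\top}=-v^\top e^{\mathbf A-tvv^\top}v$. Integrating Lemma 1 over $[0,\theta]$, we obtain
$$\operatorname{tr}e^{\mathbf A-\theta vv^\top}\le\operatorname{tr}e^{\mathbf A}-\delta\,v^\top e^{\mathbf A}v.$$
For fixed $\mathbf A$ and $v=\psi(y)/\sqrt K$, the right-hand side has expectation $(1-\delta/K)\operatorname{tr}e^{\mathbf A}$. Adding the $m$ independent points one at a time, starting from $\mathbf A=0$, gives
$$\mathbb E\operatorname{tr}e^{-\theta m\mathbf G/K}\le n(1-\delta/K)^m\le ne^{-\delta m/K}.$$
Outside $\Omega_+$ this trace exceeds $e^{-\theta\beta m/K}$. Since $\delta-\theta\beta=\zeta$, Markov's inequality concludes the proof. □

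### 5.2 Large deviation estimates

We use Hoeffding's lemma [7]: a random variable $\xi$ with values in $\{-b,b\}$ satisfies $\mathbb Ee^{\pm(\xi-\mathbb E\xi)}\le e^{b^2/2}$.

**Lemma 3.** *Let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^n$ with $|X_j|\le b_j$, where $b_j$ are constants and $\sum_jb_j^2\le B^2$. For any $t>0$, the sum $S:=\sum_j(X_j-\mathbb EX_j)$ satisfies*
$$\Pr\big(|S|^2>2tB^2\big)\le2e^{-t}.$$

*Proof.* Let $X$ be a random vector with $|X|\le b$, and fix $x\in\mathbb R^n$. Write $x-\mathbb EX=\rho\omega$ with $\rho\ge0$ and $|\omega|=1$. Let $\xi\in\{-b,b\}$ have the same mean as $\omega^\top X\in[-b,b]$. The function $s\mapsto\cosh\sqrt s$ is increasing and convex on $[0,\infty)$, because its Taylor coefficients are positive. Monotonicity, the chord bound on $[-b,b]$ and Hoeffding's lemma give in turn
$$\mathbb E\cosh|\rho\omega+X|\le\mathbb E\cosh\sqrt{\rho^2+2\rho\,\omega^\top X+b^2}\le\mathbb E\cosh(\rho+\xi)\le e^{b^2/2}\cosh(\rho+\mathbb E\xi).$$
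Since $\rho+\mathbb E\xi=\omega^\top x$, it follows that
$$\mathbb E\cosh|x+X-\mathbb EX|\le e^{b^2/2}\cosh|x|.$$
Applying this successively to $\lambda X_1,\dots,\lambda X_m$ gives $\mathbb E\cosh(\lambda|S|)\le e^{\lambda^2B^2/2}$. We may assume $B>0$. With $\lambda=\sqrt{2t}/B$, Markov's inequality bounds the probability by $e^t/\cosh(2t)\le2e^{-t}$. □

The last lemma is needed only for model (C).

**Lemma 4.** *It holds that*
$$\Pr\nolimits_+\Big(\|Pg\|^2>\frac{1+\delta}\beta\,e_n^\infty(u)^2\Big)\le2e^{-\zeta m/K}.$$

*Proof.* The cases $e_n^\infty(u)\in\{0,\infty\}$ are trivial, so by scaling assume $e_n^\infty(u)=1$. Choose $h\in u+V_n$ with $\|h\|_{L^\infty}=1$, and set $p:=\Pi_nh$, so that $|p|\le1$. The vector $\widehat p:=m^{-1}\sum_jh(y_j)\psi(y_j)$ has mean $p$. By Lemma 3 with $B^2=K/m$, we have $|\widehat p-p|^2\le2\zeta$ outside an event of probability at most $2e^{-\zeta m/K}$.

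On the rest of $\Omega_+$, put $q:=Ph$, so that $\mathbf Gq=\widehat p$ and $Pg=q-p$. By (1), $s:=\beta|q|^2\le q^\top\mathbf Gq\le1$ almost surely. Therefore
$$\begin{aligned}\beta|q-p|^2&=\beta|p|^2+s-2\beta\,q^\top\mathbf Gq+2\beta\,q^\top(\widehat p-p)\\&\le\beta+(1-2\beta)s+\sqrt{8\beta\zeta}\ \le\ \max\{1-\delta,\delta\}+\sqrt{8\beta\zeta}.\end{aligned}$$
The series for $\zeta$ gives $\zeta\le(\delta^2+\delta^3)/2$, and hence $8\beta\zeta\le4\delta^2(1-\delta^2)\le\min\{4\delta^2,1\}$. It remains to note that $\max\{1-\delta,\delta\}+\min\{2\delta,1\}=1+\delta$. □

## 6 Conclusions

Theorems 1–4 and 9 of [10] follow from the identity (2), an entrywise comparison of matrix exponentials and a one-step bound for the hyperbolic cosine. No matrix concentration theorem or trace inequality has to be assumed. In the estimates in probability, the same argument replaces $\ln m$ by $\ln n$ in the sampling condition and removes $\ln m$ from the fluctuation term. It also establishes the estimate for bounded noise with the best uniform approximation error, as stated in [10].
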